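\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\CN}{\mathsf{CN}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{When Multiclass Classification Requires Memorization:\\ A Sharp Threshold in the Overparameterized Bi-level Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Gaussian bi-level model, interpolating classifiers can generalize even where interpolating regression fails. We determine when this is possible without memorizing training points, over all learning algorithms and all forms of classifier. With $n$ points, $k$ classes, $d$ features and a variance ratio $\lambda$ between the $s$ favored features and the rest, the transition is at $n\approx\sqrt{k}\,d/\lambda$. Above it, an efficient differentially private learner generalizes. Below it, every classifier that beats random guessing reveals about $s+d/\lambda^2$ of its training points to a single efficient attack that only queries predicted labels. This count is optimal in the exponent and does not depend on $k$. For a fixed number of classes, the transition coincides with the threshold for minimum-norm regression, so the known advantage of classification over regression is available only through memorization. With many classes, memorization becomes necessary even in regimes where regression works.
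\end{abstract}

\section{Introduction}

Large classifiers fit their training data exactly, retain detectable traces of individual examples \cite{shokri}, and still predict well. The theory of benign overfitting explains why the fitting can be harmless: many weak features absorb the peculiarities of the training set and contribute little at test time \cite{bartlett,muth20}.

For classification the picture is especially favorable. In a bi-level Gaussian model, Muthukumar et al.\ \cite{muth21} found a regime where minimum-norm interpolation (MNI) classifies correctly although it fails at regression. Subramanian, Arya and Sahai \cite{sas} showed that this persists with polynomially many classes, and traced the cost of extra classes to the scarcity of positive examples. Wu and Sahai \cite{ws} then found the exact region in which MNI generalizes.

These results describe one algorithm, and that algorithm memorizes everything: a training point is recognizable because its scores equal its encoded label exactly. They leave open whether memorization is a side effect of MNI or a requirement of the problem. A regularized, randomized or nonlinear learner might reach the same regimes while leaving no trace of any example. This paper determines when such a learner exists and, when none does, how many examples must be given away.

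\section{Our contributions}

Theorem~\ref{thm:main} divides the bi-level parameter space into two phases. In the first, a polynomial-time learner generalizes under differential privacy. In the second, every learner that beats chance exposes polynomially many training points to membership inference. We find the exponent of that number and give a learner that attains it. The result covers every choice of parameters for which MNI is known to generalize, apart from the boundary between the phases.

The main difficulty is the lower bound. Fingerprinting arguments usually start from an estimate of a parameter vector, whereas here the learner may output any function $f:\R^d\to[k]$. Even an accurate linear classifier can be almost orthogonal to the true one. We extract a fingerprint from $f$ by measuring how its accuracy decays as class directions are rotated towards random decoys.

Two further ideas make the bound sharp. Rotating only a few classes at a time gives the factor $\sqrt{k}$. The scarcity of positive examples, which is the obstacle in \cite{sas}, helps here: it limits what the labels can reveal about those few directions. To obtain the full count, we then tilt the class directions away from the points already identified and repeat the attack.

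\section{Related work}

\subsection{High dimensional classification}

We use the model of \cite{sas}, which builds on \cite{muth21,wang}. In the notation of Definition~\ref{def:bilevel}, MNI regression generalizes when $q+r<1$ and fails when $q+r>1$ \cite{muth21}. MNI classification generalizes when
\begin{equation}\label{eq:mni}
t<\min\bigl(1-r,\;p+1-2\max(1,q+r)\bigr)
\end{equation}
and fails under the reverse strict inequality \cite{ws}. Tan et al.\ \cite{tan} show that one particular learner, ridge-regularized logistic regression, becomes fully vulnerable to membership inference in a highly overparameterized bi-level model. Ranade and Sahai \cite{ranade} discuss membership inference in connection with predictors that generalize without fitting their data.

\subsection{Memorization and privacy}

Feldman \cite{feldman} showed that long-tailed distributions can force a learner to fit rare labels. In linear regression, the question of whether small training error is necessary is studied in \cite{cdk,cb}. Brown et al.\ \cite{brown} and Feldman, Kornowski and Lyu \cite{fkl} bound from below the mutual information between any accurate classifier and its training set in cluster identification problems. A recent preprint \cite{sdpi} develops related data processing inequalities, including one for a spiked Gaussian model. Such bounds imply lower bounds for private learning. They measure memorization in bits, while we count examples that an explicit attack identifies.

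Our notion of tracing comes from fingerprinting \cite{buv,dssuv}. The closest result is that of Attias et al.\ \cite{attias}, who construct stochastic convex optimization problems in which every accurate parameter vector exposes many samples. Our use of integration by parts follows the score attack \cite{cwz}. Repeatedly removing identified points is familiar from interactive fingerprinting \cite{su}, and the rotation is the Maurey--Pisier device \cite{pisier}. Fingerprinting has been used against improper learners for many simultaneous concepts \cite{bns}, and limits on the use of public data are studied in \cite{abm,ullah}.

Our learners combine propose-test-release \cite{dl}, the filtering idea behind private graph statistics and U-statistics \cite{us,clps}, the noisy power method \cite{hp}, and projections learned from public data \cite{zwb}. To our knowledge, neither the many-class threshold nor the optimal number of exposed points was previously known for this model.

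\section{Problem setup}

\begin{definition}[Bi-level ensemble \cite{sas}]\label{def:bilevel}
Fix $p>1$, $0\le t<r<1$ and $0<q<p-r$. For $n$ training points, the numbers of features, favored features and classes are
\[
d=\lfloor n^p\rfloor,\qquad s=\lfloor n^r\rfloor,\qquad k=c_k\lfloor n^t\rfloor,
\]
where $c_k$ is a positive integer, at least $2$ if $t=0$. Favored features have variance $n^{-q}d/s$ and the others have variance $(1-n^{-q})d/(d-s)$.
\end{definition}

We rescale so that unfavored features have variance $1$. Favored features then have variance $\lambda\sim n^{p-q-r}$. Two quantities govern our results:
\[
D=d/\lambda\sim n^{q+r},\qquad \nu=\max\bigl(r,\;2(q+r)-p\bigr).
\]
Note that $n^\nu\asymp s+d/\lambda^2$.

\begin{assumption}[Noiseless model in an unknown basis]\label{ass:model}
Let $U\in\R^{d\times s}$ be uniformly distributed among matrices with orthonormal columns. Given $U$, examples $(x,\ell)$ are i.i.d.\ with
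\[
x=\sqrt{\lambda}\,Uz+g,\qquad \ell=\argmax_{m\in[k]}z[m],
\]
where $z\sim\cN(0,I_s)$ and $g\sim\cN(0,I_d-UU^\top)$ are independent.
\end{assumption}

This is the 1-sparse model of \cite{sas} after a random rotation. The rotation does not affect the error of MNI or of the support vector machine. It is needed in a statement about all learners, because a learner that knew the basis could write down the true classifier.

A \emph{learner} is any measurable, possibly randomized, map from $(x_i,\ell_i)_{i\le n}$ to a classifier $f:\R^d\to[k]$. It may know all the parameters except $U$. We write $\acc(f)=\Pr(f(x)=\ell\mid f,U)$ for the accuracy on a fresh example, and say that the learner \emph{generalizes} if $\E\,\acc(f)\to1$.

A learner is \emph{$(\varepsilon,\delta)$-private in example $i$} if $\Pr(f\in\mathcal F)\le e^\varepsilon\Pr(f'\in\mathcal F)+\delta$ for all measurable $\mathcal F$, whenever $f,f'$ are its outputs on two arbitrary data sets that differ only in example $i$. Privacy in every example is ordinary differential privacy \cite{dr}.

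\begin{definition}[Tracing]
The training points $x_1,\dots,x_n$ are shuffled together with $n$ fresh points. An attacker receives this pool and the matrix $U$, and may query $f$ at points of its choice. It \emph{traces $N$ points} if it outputs at least $N$ points of the pool, all of which are training points.
\end{definition}

The attacker therefore knows the population, but it is told no training point and sees neither scores nor weights. Running times count exact real arithmetic operations and queries.

\section{Main result}

We work in the region
\begin{equation}\label{eq:region}
t<1-r,\qquad 2(q+r)<p+1.
\end{equation}
It contains the region \eqref{eq:mni}, and $0<\nu<1$ throughout it.

\begin{theorem}[Memorization regions in the bi-level model]\label{thm:main}
Suppose that Assumption~\ref{ass:model} and \eqref{eq:region} hold, and fix $0<\gamma<\min(r,1-\nu)$. There is $c>0$ such that the following hold for large $n$, with $\varepsilon=n^{-c}$ and $\delta=\exp(-n^c)$.
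\begin{enumerate}
\item[(a)] If $t<2(1-q-r)$, some polynomial-time learner generalizes and is $(\varepsilon,\delta)$-private in every example.
\item[(b)] If $t>2(1-q-r)$, there is one polynomial-time attacker such that, uniformly over all learners,
\[
\Pr\Bigl(\acc(f)\ge\frac1k+\frac1{\ln n}\ \text{ and the attacker does not trace } n^{\nu-\gamma}\text{ points}\Bigr)\to0 .
\]
\item[(c)] In either case, some polynomial-time learner generalizes and is $(\varepsilon,\delta)$-private in all but the first $\lceil n^{\nu+\gamma}\rceil$ examples, whose labels it ignores.
\end{enumerate}
The learners in (a) and (c) output linear classifiers.
\end{theorem}

Blind guessing traces one point with probability $1/2$. The next statement shows that parts (a) and (c) match part (b).

\begin{corollary}\label{cor:sharp}
(i) No attacker traces even one point against the learner in (a), or more than $\lceil n^{\nu+\gamma}\rceil$ points against the learner in (c), with probability above $1/2+o(1)$.

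(ii) In the regime of (b), every learner that is $(O(1),o(1/n))$-private in all examples has $\E\,\acc(f)\le 1/k+o(1)$.
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Regime within \eqref{eq:region} & MNI regression & Points that must be exposed\\
\midrule
$q+r<1$ and $t<2(1-q-r)$ & generalizes & none\\
$q+r<1$ and $t>2(1-q-r)$ & generalizes & $n^{\nu\pm o(1)}$\\
$q+r>1$ & fails & $n^{\nu\pm o(1)}$\\
\bottomrule
\end{tabular}
\caption{The cost of generalization in multiclass classification.}
\label{tab:regimes}
\end{table}

Table~\ref{tab:regimes} summarizes the result. For a fixed number of classes the boundary is $q+r=1$. The regime of \cite{muth21} in which classification is easier than regression is thus exactly the regime in which classification requires memorization. The whole region established in \cite{sas} lies in the last row.

The middle row occurs only with a growing number of classes. For example, take $(p,q,r,t)=(3,0.45,0.5,0.3)$. MNI generalizes for both regression and classification, and the two-class problem can be learned privately. Nevertheless, every accurate learner for the $k$-class problem exposes $n^{1/2-o(1)}$ points.

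The transition is abrupt. The number of classes determines whether memorization is needed, but has no effect on how much. Once the boundary is crossed, the count jumps from zero to about $n^\nu$. As $2(q+r)$ approaches $p+1$, the exponent $\nu$ approaches $1$.

\subsection{Proof sketch}

Write $\approx$ and $\lesssim$ for comparisons up to logarithms. Take a small block of classes and rotate their directions, one at a time, to random decoy directions. At the end, $f$ cannot tell the classes in the block apart. An accurate $f$ must therefore lose accuracy along the way. The rate of loss is proportional to $\ip{w}{h}$, where $-h$ is the velocity of the moving direction and $w$ is a vector of norm $\lesssim1/k$ that can be estimated by querying $f$.

Given the current position of the directions, $w$ depends on $h$ only through the training data. Integration by parts under the posterior law of $h$ expresses $\ip{w}{h}$ as a sum over training points. The labels complicate this, since they are discontinuous functions of $h$. However, only about $n/k$ labels belong to the block, so we can afford a union bound over all their possible values.

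Summing over classes gives a matrix $K$ with
\begin{equation}\label{eq:sketch}
\underbrace{\sum_{i=1}^n z_i^\top Kg_i}_{\text{total evidence}}\;\gtrsim\; D,
\qquad
\underbrace{\|K\|_F}_{\text{evidence from a fresh point}}\;\lesssim\;\frac1{\sqrt k}.
\end{equation}
If $n\ll\sqrt k\,D$, some training points must stand out. They are recognized through their unfavored features $g_i$, which are independent of their labels. Cauchy--Schwarz shows that at least about $D^2/d=d/\lambda^2$ points stand out. While fewer than about $s$ points have been found, a slight tilt makes the class directions orthogonal to all of them. Then \eqref{eq:sketch} holds again for the remaining points, and the attack finds another.

Adding privacy noise directly to class averages would require $n\gg kD$. To reach $n\gg\sqrt kD$, our private learner repeatedly multiplies a rough estimate by a noisy empirical covariance. In this step every example improves all $k$ class vectors, whatever its label.

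\section{Conclusion}

In the bi-level model, overfitting is harmless in a large region, and in a precisely described part of that region memorization cannot be avoided. No change of loss, regularizer or architecture removes it. A careful learner can, however, confine the exposure to about $s+d/\lambda^2$ unlabeled points.

We have not treated the boundary $t=2(1-q-r)$, general spectra or non-Gaussian features. Our attack identifies members of the training set and does not reconstruct them. Its first round tests each candidate separately and accounts for the term $d/\lambda^2$, while the term $s$ uses adaptive access to the pool. We do not know whether that adaptivity is necessary.

\appendix
\bigskip
\noindent
Appendix~\ref{app:notation} fixes notation. Appendix~\ref{app:proof} derives Theorem~\ref{thm:main}(b) from a fingerprinting lemma and proves Corollary~\ref{cor:sharp}. Appendices~\ref{app:known} and~\ref{app:utility} collect standard tools and short estimates. Appendix~\ref{app:finger} proves the fingerprinting lemma, and Appendix~\ref{app:learners} proves parts (a) and (c).

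\section{Notation}\label{app:notation}

Throughout, $n$ is large and $L=\ln n$. The positive constants $c,C$ depend only on $p,q,r,t,c_k,\gamma$ and may change between lines. The norm $\|\cdot\|$ is the Euclidean or operator norm. The matrices $X,Z,G$ have rows $x_i^\top,z_i^\top,g_i^\top$. We freely use
\[
k\le s\le n\le d,\qquad s\le D\ \ (\text{that is, }\lambda s\le d),\qquad \lambda\ge n^c .
\]
For $w\in\R^d$, its favored part, its unfavored contamination and its total size are
\[
w^F=U^\top w,\qquad \CN(w)=\frac{\|(I-UU^\top)w\|}{\sqrt\lambda},\qquad |w|^2=\|w^F\|^2+\CN(w)^2 .
\]
Thus $\ip{w}{x}\sim\cN(0,\lambda|w|^2)$ for a fresh $x$.

We write $Y\prec Y'$ if, for all fixed $\beta,\beta'>0$, we have $\Pr(|Y|>n^\beta Y')\le n^{-\beta'}$ for large $n$. Such bounds will be uniform over polynomially many indices, so they hold for all of those indices at once. ``With high probability'' means with probability $1-o(1)$.

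\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Parts (a) and (c) are proved in Appendix~\ref{app:learners}. For part (b), put $N=\lceil n^{r-\gamma}\rceil$. The hypothesis $t>2(1-q-r)$ says that
\begin{equation}\label{eq:below}
n/(\sqrt k\,D)\le n^{-c}.
\end{equation}
Since the attacker knows $U$, it can split any point $x$ into $z$ and $g$. A matrix $K\in\R^{s\times d}$ \emph{flags} $x$ if $z^\top Kg>L^2\|K\|_F$.

\begin{lemma}[Fresh points are not flagged]\label{lem:sound}
Given $U$, a fixed matrix flags a fresh point with probability at most $2e^{-L^2/2}$.
\end{lemma}

\begin{lemma}[Fingerprint of an arbitrary classifier]\label{lem:finger}
In the regime of Theorem~\ref{thm:main}(b), for each $S\subset[n]$ with $|S|\le N$ there is a matrix $K_S\in\R^{s\times d}$, determined by $f$, $U$ and the set $\{x_i:i\in S\}$, with the following properties.
\begin{enumerate}
\item[(i)] With high probability, uniformly over learners, all such $S$ satisfy $\|K_S\|_F\le L^3/\sqrt k$ and
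\[
\frac{(1-1/\lambda)^{3/2}}{D}\sum_{i\notin S}z_i^\top K_Sg_i\;\ge\;\acc(f)-\frac1k-\frac2{L^2}.
\]
\item[(ii)] Given $U$, these points and query access to $f$, one can compute in polynomial time a matrix $\widehat K_S$ such that $\|\widehat K_S-K_S\|_F\le d^{-3}$ with probability at least $1-4/n^2$. Only the first $k$ rows of $\widehat K_\emptyset$ can be nonzero.
\end{enumerate}
\end{lemma}

We prove these lemmas in Appendices~\ref{app:utility} and~\ref{app:finger}, and now complete the proof of (b).

\paragraph{The attack.} Start with an empty list. In each round, compute $\widehat K$ from the points on the list and add all other pool points that it flags. Stop when a round adds nothing or the list has at least $N$ points. There are at most $N$ rounds.

\paragraph{No fresh point is listed.} Consider an ideal run that uses the same random choices, but a pool containing only the training points. Given $U$, its matrices are independent of the fresh points. By Lemma~\ref{lem:sound}, the probability that any of these matrices flags a fresh point is at most $2nNe^{-L^2/2}=o(1)$. Outside this event the real and ideal runs coincide, so it suffices to study the ideal run.

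\paragraph{Every round makes progress.} With high probability, Lemma~\ref{lem:finger}(i) holds and the estimate in (ii) succeeds in every round. Also, by Fact~\ref{fact:sv} and the Gaussian tail bound, $\|G\|\le3\sqrt d$ and $\max_{i,j}|z_i[j]|\le3\sqrt L$ with high probability. Work on these events and suppose that $\acc(f)\ge1/k+1/L$.

Let $S$ index the current list and let $\mathcal J$ index the newly flagged points. Replacing $K_S$ by $\widehat K_S$ changes the sum in (i) by at most $d^{-3}\|Z\|_F\|G\|\le1$. Moreover $\|\widehat K_S\|_F\le2L^3/\sqrt k$, so each unflagged point contributes at most $2L^5/\sqrt k$. By \eqref{eq:below},
\begin{equation}\label{eq:flagged}
\sum_{i\in\mathcal J}z_i^\top\widehat K_Sg_i\;\ge\;\frac D{2L}-1-\frac{2nL^5}{\sqrt k}\;\ge\;\frac D{4L}.
\end{equation}
Hence $\mathcal J\ne\emptyset$, and the final list has at least $N$ points.

\paragraph{The first round finds many points.} Take $S=\emptyset$, and let $Z'_{\mathcal J}$ consist of the rows $\mathcal J$ and the first $k$ columns of $Z$. The left side of \eqref{eq:flagged} is at most
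\[
\|\widehat K_\emptyset\|_F\,\|Z'_{\mathcal J}\|_F\,\|G\|\le\frac{2L^3}{\sqrt k}\cdot3\sqrt{|\mathcal J|kL}\cdot3\sqrt d .
\]
Therefore $|\mathcal J|\ge cD^2/(dL^9)\ge n^{2(q+r)-p-\gamma}$. Together with $N\ge n^{r-\gamma}$, this proves (b). \qed

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
(i) Delete the unprotected training points from the attacker's output, and select one of the remaining points uniformly, if there is one. Pair each protected example $x_i$ with its own fresh example $x_i'$. Exchanging the two, with their labels, preserves the joint law and the pool as a set, and changes one input of the learner. Hence
\[
\Pr(x_i\text{ is selected})\le e^\varepsilon\Pr(x_i'\text{ is selected})+\delta .
\]
Summing over $i$, the probability $\pi$ of selecting a training point satisfies $\pi\le e^\varepsilon(1-\pi)+n\delta$, so $\pi\le1/2+o(1)$. A successful attack forces the selected point to be a training point.

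(ii) If example $i$ is replaced by an independent copy before training, then $x_i$ is fresh. Privacy and Lemma~\ref{lem:sound} thus bound the probability that the first round flags any training point by $n(2e^{\varepsilon-L^2/2}+\delta)=o(1)$. By \eqref{eq:flagged}, $\Pr(\acc(f)\ge1/k+1/L)=o(1)$.
\end{proof}

\section{Useful results from elsewhere}\label{app:known}

\begin{fact}[\cite{ds}]\label{fact:sv}
Let $m_1\le m_2$. With probability at least $1-2e^{-u^2/2}$, all $m_1$ singular values of an $m_1\times m_2$ standard Gaussian matrix lie within $\sqrt{m_1}+u$ of $\sqrt{m_2}$.
\end{fact}

\begin{fact}[Symmetrization and the Kahane--Khintchine inequality \cite{lt}]\label{fact:sum}
For independent random vectors $Y_1,\dots,Y_m$ in a Euclidean space and $Q\ge2$,
\[
\Bigl(\E\Bigl\|\sum_i(Y_i-\E Y_i)\Bigr\|^Q\Bigr)^{1/Q}\le C_Q\sqrt m\,\max_i\bigl(\E\|Y_i\|^Q\bigr)^{1/Q},
\]
where $C_Q$ depends only on $Q$. By Markov's inequality, if the maximum is $O_Q(\beta)$ for every fixed $Q$, then $\|\sum_i(Y_i-\E Y_i)\|\prec\sqrt m\,\beta$.
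\end{fact}

\begin{fact}[\cite{dr}]\label{fact:dp}
Let $0<\varepsilon<1$, and suppose that a statistic differs by at most $\Delta$ in Euclidean norm between two data sets. Adding independent Gaussian noise of standard deviation greater than $\Delta\sqrt{2\ln(1.25/\delta)}/\varepsilon$ to each entry gives the $(\varepsilon,\delta)$ inequality for that pair. For a scalar statistic, Laplace noise of scale $\Delta/\varepsilon$ gives $(\varepsilon,0)$. These parameters add under composition and are preserved by post-processing.
\end{fact}

In particular, for large $\Gamma$, Gaussian noise of standard deviation at least $\Gamma^2\Delta$ gives $(1/\Gamma,e^{-\Gamma})$.

\section{Utility bounds}\label{app:utility}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
The zero matrix flags nothing, so let $K\ne0$ and $u=1/(2\|K\|_F)$. If $\sigma_j$ are the singular values of $K(I-UU^\top)$, then
\[
\E e^{uz^\top Kg}=\prod_j(1-u^2\sigma_j^2)^{-1/2}\le(1-u^2\|K\|_F^2)^{-1/2}\le2 .
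\]
Apply Markov's inequality.
\end{proof}

The next lemma is a quantitative form of the feature margin bound in \cite{sas}.

\begin{lemma}[Feature margin]\label{lem:margin}
The gap between the two largest of $k\ge2$ independent standard Gaussians is at most $u$ with probability at most $u\sqrt{2\ln k}+u^2/2$.
\end{lemma}

\begin{proof}
Shifting coordinate $m$ by $u$ gives
\[
\Pr\Bigl(z[m]-u>\max_{j\ne m}z[j]\Bigr)=\E\Bigl[\one\Bigl\{z[m]>\max_{j\ne m}z[j]\Bigr\}e^{-uz[m]-u^2/2}\Bigr].
\]
Summing over $m$, the gap exceeds $u$ with probability $\E\exp(-u\max_jz[j]-u^2/2)$. Now use $e^{-v}\ge1-v$ and $\E\max_jz[j]\le\sqrt{2\ln k}$.
\end{proof}

By permutation symmetry, the class means are
\[
\mu_m:=\E[z\mid\ell=m]=\mu\Bigl(e_m-\frac1k\sum_{j\le k}e_j\Bigr),\qquad
\mu=\frac k{k-1}\,\E\max_{j\le k}z[j]\in\bigl[\tfrac12,\,3\sqrt L\bigr].
\]

\begin{lemma}[Small contamination suffices]\label{lem:acc}
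If $\|w_m^F-\mu_m\|+\CN(w_m)\le n^{-c}$ for all $m\in[k]$, then $x\mapsto\argmax_m\ip{w_m}{x}$ has accuracy $1-o(1)$.
\end{lemma}

\begin{proof}
The score $\ip{w_m}{x}/\sqrt\lambda$ is the sum of $\mu z[m]$, a term common to all classes, and a centered Gaussian of standard deviation at most $n^{-c}$. With high probability all $k$ of these Gaussians are at most $2\sqrt L\,n^{-c}$ in absolute value. Lemma~\ref{lem:margin} finishes the proof.
\end{proof}

In the next two lemmas, a \emph{batch} is a set of $n_0\asymp n$ examples, and $U$ is fixed.

\begin{lemma}[Class sums]\label{lem:class}
Over a batch, let $\bar x_m=\frac k{n_0\sqrt\lambda}\sum_{i:\ell_i=m}x_i$. Then
\[
\|\bar x_m^F-\mu_m\|\prec\sqrt{ks/n},\qquad \CN(\bar x_m)\prec\sqrt{kD/(n\lambda)} .
\]
\end{lemma}

\begin{proof}
By the Chernoff bound, the class size $n_m$ satisfies $|kn_m/n_0-1|\prec\sqrt{k/n}$. Condition on the labels. The $z_i$ in class $m$ are independent with mean $\mu_m$, and by symmetry their norms have the unconditional law. The law of the $g_i$ is unchanged. Apply Fact~\ref{fact:sum} with $\beta=\sqrt s$ and with $\beta=\sqrt d$.
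\end{proof}

\begin{lemma}[One covariance step]\label{lem:power}
Over a batch, let $\widehat\Sigma=\frac1{n_0\lambda}\sum_ix_ix_i^\top$. If $w$ is independent of the batch, then
\[
\|(\widehat\Sigma w)^F-w^F\|\prec\sqrt{s/n}\,|w|,\qquad \CN(\widehat\Sigma w)\prec\sqrt{D/(n\lambda)}\,|w| .
\]
\end{lemma}

\begin{proof}
Given $w$, the mean of $\widehat\Sigma w$ has favored part $w^F$. Its contamination is $\CN(w)/\lambda\le\sqrt{D/(n\lambda)}\,|w|$, because $n\le d$. By Cauchy--Schwarz, the vectors $\sqrt\lambda z_i\ip{x_i}{w}$ and $g_i\ip{x_i}{w}$ have $L^Q$ norms $O_Q(\lambda\sqrt s\,|w|)$ and $O_Q(\sqrt{d\lambda}\,|w|)$. Apply Fact~\ref{fact:sum} to each.
\end{proof}

\section{Tracing: proof of Lemma~\ref{lem:finger}}\label{app:finger}

Put $b=\lceil L^2\rceil$ and $\sigma=\sqrt{\lambda-1}$. Partition $[k]$ into $\lceil k/b\rceil$ blocks, each consisting of at most $b$ consecutive classes. Fix $S\subset[n]$ with $|S|\le N$. Most objects below depend on $S$, and we suppress this in the notation.

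\subsection{Tilting away from the known points}

Write the rows $S$ of $Z$ as $[Z_S'\ \,Z_S'']$, where $Z'_S$ has $k$ columns. Almost surely $Z_S''$ has full row rank. Define
\[
\Lambda_S=-(Z_S'')^{+}Z_S',\qquad \bar A=\begin{bmatrix}I_k\\ \Lambda_S\end{bmatrix}\in\R^{s\times k},
\]
with $\Lambda_\emptyset=0$. The columns of $\bar A$ are orthogonal to $z_i$ for $i\in S$. For a block $B$, let $\bar A_B$ be the corresponding columns, and let $(a_m)_{m\in B}$ be the columns of $A_B=\bar A_B(\bar A_B^\top\bar A_B)^{-1/2}$. These vectors are orthonormal, and for $m\in B$,
\begin{equation}\label{eq:orth}
a_m\perp z_i\quad(i\in S),\qquad a_m\perp e_j\quad(j\in[k]\setminus B).
\end{equation}

Let $\mathcal G$ be the event on which the following hold:
\begin{itemize}
\item every class has at most $2n/k$ training examples;
\item $\|X\|^2\le18(\lambda n+d)$;
\item $\|\Lambda_S\|\le\eta:=C\sqrt{(k+NL)/s}$ for all $S$ with $|S|\le N$.
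\end{itemize}
This event has high probability. The first item follows from the Chernoff bound and the second from Fact~\ref{fact:sv}. For the third, apply Fact~\ref{fact:sv} with $u=2\sqrt{NL}$ and take a union bound over at most $(n+1)^N$ sets. This shows that $\|Z_S'\|\le\sqrt k+3\sqrt{NL}$ and that the least singular value of $Z_S''$ is at least $\sqrt s/2$.

Since $t<r$, we have $\eta\le n^{-c}$. On $\mathcal G$ we have $I\preceq\bar A_B^\top\bar A_B\preceq(1+\eta^2)I$. Also, $[a_1\cdots a_k]$ is $\bar A$ times a block diagonal contraction. It follows that
\begin{equation}\label{eq:tilt}
\|a_m-e_m\|\le2\eta,\qquad \|[a_1\cdots a_k]\|\le2 .
\end{equation}

\subsection{Rotating the class directions}

Let $u_m=Ua_m$. For each block $B$, draw \emph{decoys} $(u_m')_{m\in B}$, a uniformly random orthonormal system orthogonal to the range of $U$ and to $(x_i)_{i\in S}$. Write $\E'$ for expectation over the decoys alone. For $m\in B$ and $\theta\in[0,\pi/2]$, set
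\begin{gather*}
y_{m,\theta}=\cos\theta\,u_m+\sin\theta\,u_m',\qquad h_{m,\theta}=\sin\theta\,u_m-\cos\theta\,u_m',\\
U_{m,\theta}=U(I-a_ma_m^\top)+y_{m,\theta}a_m^\top+\sum_{j\in B,\,j<m}(u_j'-u_j)a_j^\top .
\end{gather*}
Then $\partial_\theta U_{m,\theta}=-h_{m,\theta}a_m^\top$. As $m$ runs through $B$, these arcs join into a path from $U$ to
\[
U_B^{\rm end}=U(I-A_BA_B^\top)+\sum_{m\in B}u_m'a_m^\top .
\]

We probe $f$ using independent $\zeta\sim\cN(0,I_s)$ and $\xi\sim\cN(0,I_d)$. Define $\zeta^B\in\R^k$ by $\zeta^B[j]=\ip{a_j}{\zeta}$ for $j\in B$ and $\zeta^B[j]=\zeta[j]$ otherwise. By \eqref{eq:orth}, $\zeta^B\sim\cN(0,I_k)$. Let $\ell_B=\argmax_j\zeta^B[j]$. For $V\in\R^{d\times s}$ and $m\in B$, define
\begin{gather*}
\chi_B(V)=\one\{\ell_B\in B,\ f(\sigma V\zeta+\xi)=\ell_B\},\qquad F_B(V)=\E_{\zeta,\xi}\,\chi_B(V),\\
w_{m,\theta}=\E_{\zeta,\xi}\bigl[\chi_B(U_{m,\theta})\,\ip{a_m}{\zeta}\,\xi\bigr].
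\end{gather*}
Differentiating the Gaussian density of the probe with respect to its mean gives
\begin{equation}\label{eq:deriv}
\partial_\theta F_B(U_{m,\theta})=-\sigma\ip{w_{m,\theta}}{h_{m,\theta}} .
\end{equation}
This requires no regularity of $f$ beyond measurability.

Any function $\chi$ with $|\chi|\le1$ satisfies $\|\E[\chi(\xi)\xi]\|\le1$. Hence, for every classifier $f$,
\begin{equation}\label{eq:omega}
\|w_{m,\theta}\|\le\E\bigl[\one\{\ell_B\in B\}\|\zeta^B\|_\infty\bigr]=\frac{|B|}k\,\E\|\zeta^B\|_\infty\le\omega:=\frac bk\sqrt{2\ln(2k)} .
\end{equation}

\begin{lemma}[Accuracy is lost along the paths]\label{lem:path}
On $\mathcal G$, for every $S$ with $|S|\le N$,
\[
\sigma\sum_{m=1}^k\E'\int_0^{\pi/2}\ip{w_{m,\theta}}{h_{m,\theta}}\,d\theta\;\ge\;\acc(f)-\frac1k-\frac1b-n^{-c}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:deriv}, the left side equals $\sum_B\bigl(F_B(U)-\E'F_B(U_B^{\rm end})\bigr)$.

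At the start of each path, the probe $x=\sigma U\zeta+\xi$ has the population law, with $z=(\sigma\zeta+U^\top\xi)/\sqrt\lambda$. Each $\zeta[m]-z[m]$ is a centered Gaussian of variance at most $2/\lambda$. By \eqref{eq:tilt}, each $\ip{a_m-e_m}{\zeta}$ has variance at most $4\eta^2$. Thus, with probability at least $1-4k/n^2$,
\[
\max_B\max_{j\le k}\bigl|\zeta^B[j]-z[j]\bigr|\le2\sqrt L\,\bigl(\sqrt{2/\lambda}+2\eta\bigr).
\]
By Lemma~\ref{lem:margin}, with probability at least $1-n^{-c}$ all the labels $\ell_B$ equal the true label $\ell$ of $x$. In that case $\sum_B\chi_B(U)=\one\{f(x)=\ell\}$. Therefore $\sum_BF_B(U)\ge\acc(f)-n^{-c}$.

At the end of the path for $B$, apply the same permutation to the decoys and to the coordinates of $A_B^\top\zeta$, keeping $(I-A_BA_B^\top)\zeta$ fixed. This preserves the joint law and the probe, and it permutes the labels within $B$. So, after averaging over the decoys, $\ell_B$ is uniform on $B$ given the probe and the event $\ell_B\in B$. It follows that
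\[
\E'F_B(U_B^{\rm end})\le\Pr(\ell_B\in B)/|B|=1/k .
\]
There are at most $1+k/b$ blocks, which gives the claim.
\end{proof}

\subsection{Expressing the loss through the training points}

For $m\in B$, let $\Pi_m$ be the projection onto the orthogonal complement of the span of the range of $U$, the points $(x_i)_{i\in S}$ and the decoys $(u_j')_{j\in B,\,j\le m}$. Its rank is almost surely
\[
d_m=d-s-|S|-|\{j\in B:j\le m\}|\in[d/2,d].
\]
Put $M=(1-1/\lambda)\sum_{i\notin S}x_ix_i^\top$ and
\begin{equation}\label{eq:psi}
\Psi_{m,\theta}=d_m\ip{w_{m,\theta}}{h_{m,\theta}}-\sin\theta\,\ip{Mu_m}{\Pi_mw_{m,\theta}} .
\end{equation}
The central step is to show that this difference is small for every learner.

\begin{lemma}[Posterior integration by parts]\label{lem:stein}
Let $Q=2\lceil2nbL/k\rceil$. For every learner and all fixed $S,m,\theta$,
\[
\bigl(\E[\Psi_{m,\theta}^Q\one_{\mathcal G}]\bigr)^{1/Q}\le C\omega\sqrt{Q(d+\lambda n)} .
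\]
\end{lemma}

\begin{proof}
Drop the subscripts from $y,h,w,\Psi$, and note that $u_m=\cos\theta\,y+\sin\theta\,h$.

\emph{Step 1: the posterior of $h$ given the features.} Let $\mathcal I$ be the information
\[
(x_i,z_i)_{i\in S},\qquad U(I-a_ma_m^\top),\qquad (u_j')_{j\in B,\,j<m},\qquad y .
\]
It determines all the vectors $a_j$ and the matrix $U_{m,\theta}$. Together with $h$, it determines $U$. Let $\mathcal V$ be the orthogonal complement of all the vectors of $\R^d$ that occur in $\mathcal I$, including the columns of $U(I-a_ma_m^\top)$. By \eqref{eq:orth} and the choice of decoys, $h\in\mathcal V$. If $P_{\mathcal V}$ is the projection onto $\mathcal V$, then $\Pi_m=P_{\mathcal V}-hh^\top$. So the unit sphere $\mathbb S$ of $\mathcal V$ has dimension $d_m$.

The joint law of $(\mathcal I,h)$ is invariant under orthogonal maps of $\R^d$, which leave the $z_i$ and $a_j$ unchanged. The maps that fix $\mathcal I$ act transitively on $\mathbb S$. Hence $h$ is uniform on $\mathbb S$ given $\mathcal I$.

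Given $(\mathcal I,h)$, the points $(x_i)_{i\notin S}$ are independent, with density proportional to
\[
\exp\bigl(-\tfrac12\|x\|^2+\tfrac12(1-1/\lambda)\|U^\top x\|^2\bigr).
\]
The normalizing constant does not depend on $U$, and $UU^\top-u_mu_m^\top$ is determined by $\mathcal I$. Now condition on $\mathcal I$, on $X$ and on the learner's random seed, but not on the remaining labels. By Bayes' rule, $h$ has density proportional to $e^{\Phi}$ on $\mathbb S$, where
\[
\Phi(h)=\tfrac12(\cos\theta\,y+\sin\theta\,h)^\top M(\cos\theta\,y+\sin\theta\,h).
\]
Expectations in Steps 2 and 3 are under this conditional law. We may assume that $\|M\|\le18(\lambda n+d)$, since otherwise $\one_{\mathcal G}=0$.

\emph{Step 2: a fixed label vector.} Run the learner on $X$ with a fixed vector of labels. Then $f$, and hence $w$, does not depend on $h$, and $\|w\|\le\omega$ by \eqref{eq:omega}. On $\mathbb S$, the function $\varphi(h)=\ip{w}{h}$ has gradient $\nabla\varphi=\Pi_mw$ and Laplacian $\Delta_{\mathbb S}\varphi=-d_m\varphi$. Thus
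\[
\Psi=-\Delta_{\mathbb S}\varphi-\ip{\nabla\Phi}{\nabla\varphi}.
\]
Integration by parts on $\mathbb S$ gives $\E[\Psi\psi]=\E\ip{\nabla\varphi}{\nabla\psi}$ for every smooth $\psi$. From the explicit formula
\[
\Psi(h)=d_m\ip wh-\sin\theta\,\bigl\langle M(\cos\theta\,y+\sin\theta\,h),\;P_{\mathcal V}w-\ip wh\,h\bigr\rangle
\]
we get $\|\nabla\Psi\|\le(d+3\|M\|)\omega$. Take $\psi=\Psi^{Q-1}$. Since $Q$ is even,
\[
\E\Psi^Q\le Q\omega^2(d+3\|M\|)\,\E\Psi^{Q-2}\le Q\omega^2(d+3\|M\|)\,(\E\Psi^Q)^{1-2/Q}.
\]
Hence $(\E\Psi^Q)^{1/Q}\le C\omega\sqrt{Q(d+\lambda n)}$.

\emph{Step 3: few label vectors are possible.} By \eqref{eq:orth}, $\mathcal I$ determines $Ue_j$ for every $j\in[k]\setminus B$. So the conditioning fixes $z_i[j]$ for all $i$ and all such $j$. If $\ell_i\notin B$, then $\ell_i$ is the index of the largest of these known coordinates. The whole label vector is therefore specified by listing the pairs $(i,\ell_i)$ with $\ell_i\in B$.

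On $\mathcal G$ there are at most $2nb/k$ such pairs. The true label vector thus belongs to a family that is fixed by the conditioning and has size at most $(nb+1)^{2nb/k}\le e^Q$. Bound $\Psi^Q\one_{\mathcal G}$ by the sum, over this family, of the corresponding quantities in Step 2. After taking $Q$th roots, the sum costs only a factor $e$. Averaging over the conditioning proves the lemma.
\end{proof}

\subsection{Completing the proof}

Define
\[
v_m=\frac d{d_m}\,\E'\int_0^{\pi/2}\sin\theta\;\Pi_mw_{m,\theta}\,d\theta,\qquad K_S=\sum_{m=1}^ka_mv_m^\top .
\]
Then $U^\top v_m=0$ and $\|v_m\|\le2\omega$. On $\mathcal G$, \eqref{eq:tilt} gives $\|K_S\|_F\le4\omega\sqrt k\le L^3/\sqrt k$.

Multiply \eqref{eq:psi} by $\sigma/d_m$, integrate over $\theta$, average over the decoys and sum over $m$. Since $\ip{u_m}{x_i}=\sqrt\lambda\ip{a_m}{z_i}$ and $\ip{v_m}{x_i}=\ip{v_m}{g_i}$, we obtain
\begin{equation}\label{eq:identity}
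\sigma\sum_m\E'\int_0^{\pi/2}\ip{w_{m,\theta}}{h_{m,\theta}}\,d\theta
=\frac{(1-1/\lambda)^{3/2}}D\sum_{i\notin S}z_i^\top K_Sg_i+\mathrm{Res}_S,
\end{equation}
where $\mathrm{Res}_S=\sigma\sum_md_m^{-1}\,\E'\int_0^{\pi/2}\Psi_{m,\theta}\,d\theta$.

The event $\mathcal G$ does not involve the decoys. By the inequalities of Jensen and Minkowski, Lemma~\ref{lem:stein} and \eqref{eq:below},
\[
\bigl(\E[\mathrm{Res}_S^Q\one_{\mathcal G}]\bigr)^{1/Q}
\le\frac{Ck\omega\sqrt{Q\lambda(d+\lambda n)}}d
\le CL^4\Bigl(\frac n{kD}+\frac{n^2}{kD^2}\Bigr)^{1/2}\le n^{-c}.
\]
Markov's inequality gives $\Pr(\mathcal G,\ |\mathrm{Res}_S|>e\,n^{-c})\le e^{-Q}$. Because $t<1-r$, we have $N\le s\le n/k$, and so $(n+1)^Ne^{-Q}\to0$. Hence, with high probability, the residual is small for all $S$ at once. Combining \eqref{eq:identity} with Lemma~\ref{lem:path} proves (i).

For (ii), draw the decoys, an angle $\theta$ with density $\sin\theta$, and $\zeta,\xi$. The vector
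\[
\frac d{d_m}\,\chi_B(U_{m,\theta})\,\ip{a_m}{\zeta}\,\Pi_m\xi
\]
requires one query to $f$. It has mean $v_m$, and its expected squared norm is at most $4d$. Independently for each $m$, average $d^{10}$ copies to obtain $\hat v_m$, and put $\widehat K_S=\sum_ma_m\hat v_m^\top$. Then $\E\|\widehat K_S-K_S\|_F^2\le4kd^{-9}$, so the error exceeds $d^{-3}$ with probability at most $4kd^{-3}\le4/n^2$. Finally, $a_m=e_m$ when $S=\emptyset$. \qed

\section{Learners that limit memorization}\label{app:learners}

The arguments in this appendix hold for each fixed $U$. To \emph{clip} a vector or matrix at a given radius means to scale it down, if necessary, so that its Euclidean or Frobenius norm is at most that radius.

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Define
\[
\kappa=\max\Bigl(\frac{ks}n,\frac{kD^2}{n^2},\frac1\lambda\Bigr),\qquad
\tau^2=\frac{kD}{n^2}+\frac{k^2s}{n^2}+\frac{k^2D^2}{n^3\lambda},\qquad R^2=1+\frac{\kappa D}s ,
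\]
and let $\Gamma=\kappa^{-1/100}$. The hypotheses give $1/n\le\kappa\le n^{-c}$ and $D\le n$. Direct substitution shows that
\begin{equation}\label{eq:scales}
s\tau^2\le3\kappa,\qquad D\tau^2\le3R^2,\qquad \frac snR^2\le2\kappa,\qquad \frac{skD}{n^2}R^2\le2\kappa .
\end{equation}
Choose a constant integer $J\ge1$ with $\kappa^{(J-1)/4}R\le1$ for large $n$. Split the data into $J+2$ batches of size $n_0=\lfloor n/(J+2)\rfloor$. The learner forms matrices $W^0,\dots,W^J\in\R^{d\times k}$, with columns $w_m^j$, and classifies by $\argmax_m\ip{w_m^J}{x}$.

\paragraph{Initialization.} For $i$ in the first batch and $i'$ in the second, let $H_{ii'}$ be the $d\times k$ matrix
\[
\frac k{n_0^2\lambda^{3/2}}\,\ip{x_i}{x_{i'}}\,x_ie_{\ell_{i'}}^\top,\qquad\text{clipped at }\rho=\Gamma\tau/\sqrt n .
\]
The \emph{load} of an index is the Frobenius norm of the sum of all $H_{ii'}$ involving that index. Let $j_*$ be the least integer $j\ge0$ for which at most $j$ indices have load above $\Gamma\tau+2\rho j$. Put $j_0=\lceil2\Gamma^2\rceil$.

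If $j_*$ plus Laplace noise of scale $\Gamma$ exceeds $\Gamma^2$, set $W^0=0$. Otherwise, delete every index whose load exceeds $\Gamma\tau+2\rho j_0$. Let $W^0$ be the sum of the surviving $H_{ii'}$, with independent Gaussian noise of standard deviation $\Gamma^6\tau$ added to each entry.

\paragraph{Refinement.} Let $R_j=\Gamma^7\max(1,\kappa^{j/4}R)$. For $j=0,\dots,J-1$, take a new batch and clip each matrix $x_ix_i^\top W^j/(n_0\lambda)$ at $\Gamma\sqrt{kD}\,R_j/n$. Let $W^{j+1}$ be the sum of these matrices, with independent Gaussian noise of standard deviation $\Gamma^4\sqrt{kD}\,R_j/n$ added to each entry.

\paragraph{Privacy.} Each example enters only one stage, so it suffices to check the stages separately. Every refinement is $(1/\Gamma,e^{-\Gamma})$-private by clipping and Fact~\ref{fact:dp}.

For the initialization, consider two data sets that differ in one example. The load of every other index differs by at most $2\rho$, so $j_*$ differs by at most $1$. If $j_*>j_0$ for either data set, then $j_*\ge2\Gamma^2$ for both. Both outputs are then $0$ with probability at least $1-e^{-\Gamma}$, which gives the required inequality.

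Otherwise, each data set deletes at most $j_0$ indices. Deleting both of these sets and the changed index leaves a sum common to the two data sets. From either surviving sum, we reach this common sum by at most $j_0+1$ further deletions. Each deletion removes the terms of an index of load at most $\Gamma\tau+2\rho j_0$, except for at most $2j_0+1$ terms that are already gone. It therefore changes the sum by at most
\[
\Gamma\tau+(4j_0+1)\rho\le2\Gamma\tau .
\]
The two surviving sums thus differ by at most $4(j_0+1)\Gamma\tau\le\Gamma^4\tau$. By Fact~\ref{fact:dp}, the initialization is $(2/\Gamma,e^{-\Gamma})$-private. Since $\Gamma\ge n^c$, this gives the stated guarantee.

\paragraph{Accuracy of the initialization.} Let $\widehat\Sigma$ be formed from the first batch and the $\bar x_m$ from the second. Before clipping, column $m$ of $\sum H_{ii'}$ is $\widehat\Sigma\bar x_m$. Gaussian tail bounds and Lemma~\ref{lem:class} give
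\[
\|x_i\|^2\prec d,\qquad \|x_{i'}^F\|^2\prec\lambda s,\qquad |x_{i'}|^2\prec\lambda s+D,\qquad |\bar x_m|^2\prec1+\frac{kD}{n\lambda}\le R^2 .
\]
Lemma~\ref{lem:power} and $s\le D\le n$ then give
\[
\|\widehat\Sigma x_{i'}\|^2\prec\lambda s+\frac Dn(\lambda s+D)\le2\lambda s+\frac{D^2}n .
\]
Using the independence of the two batches, the unclipped terms satisfy
\begin{align*}
\|H_{ii'}\|_F^2&\prec\frac{k^2}{n^4\lambda^3}\cdot\lambda(\lambda s+D)\cdot d\le\frac{\tau^2}n,\\
\Bigl\|\sum_{i'}H_{ii'}\Bigr\|_F^2&=\frac{\|x_i\|^2}{n_0^2\lambda^2}\sum_m\ip{x_i}{\bar x_m}^2\prec\frac{kD}{n^2}\Bigl(1+\frac{kD}{n\lambda}\Bigr)\le\tau^2,\\
\Bigl\|\sum_iH_{ii'}\Bigr\|_F^2&=\frac{k^2}{n_0^2\lambda}\|\widehat\Sigma x_{i'}\|^2\prec\frac{k^2s}{n^2}+\frac{k^2D^2}{n^3\lambda}\le\tau^2 .
\end{align*}
So, with high probability, nothing is clipped or deleted, $j_*=0$, and the Laplace test is passed. Then $w_m^0$ is $\widehat\Sigma\bar x_m$ plus noise. Lemmas~\ref{lem:class} and~\ref{lem:power}, together with \eqref{eq:scales}, yield
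\[
\|(w_m^0)^F-\mu_m\|\prec\sqrt\kappa+\sqrt{s/n}\,R+\Gamma^6\tau\sqrt s\prec\Gamma^6\sqrt\kappa,
\qquad
\CN(w_m^0)\prec R+\Gamma^6\tau\sqrt D\prec\Gamma^6R .
\]
In particular, $\max_m|w_m^0|\le R_0$ with high probability.

\paragraph{Accuracy of the refinement.} Suppose that $\max_m|w_m^j|\le R_j$. Then
\[
\|x_ix_i^\top W^j\|_F/(n_0\lambda)\prec\sqrt{kD}\,R_j/n,
\]
so with high probability nothing is clipped. By Lemma~\ref{lem:power}, \eqref{eq:scales} and $R_j\le\Gamma^7R$,
\begin{align*}
\|(w_m^{j+1})^F-(w_m^j)^F\|&\prec\Bigl(\sqrt{\frac sn}+\Gamma^4\frac{\sqrt{skD}}n\Bigr)R_j\prec\Gamma^{11}\sqrt\kappa,\\
\CN(w_m^{j+1})&\prec\Bigl(\frac1{\sqrt\lambda}+\Gamma^4\frac{\sqrt k\,D}n\Bigr)R_j\prec\Gamma^4\sqrt\kappa\,R_j .
\end{align*}
With high probability, then, the favored parts stay within $o(1)$ of $\mu_m$ and $\CN(w_m^{j+1})\le\kappa^{1/4}R_j/2$. Hence $|w_m^{j+1}|\le R_{j+1}$, and the induction continues. Since $R_{J-1}=\Gamma^7$, after $J$ steps we have, with high probability,
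\[
\max_m\|(w_m^J)^F-\mu_m\|\le\Gamma^{12}\sqrt\kappa=\kappa^{0.38},\qquad \max_m\CN(w_m^J)\le\kappa^{1/4}\Gamma^7=\kappa^{0.18}.
\]
Lemma~\ref{lem:acc} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}(c)}

Let $n_1=\lceil n^{\nu+\gamma}\rceil$ and $n_0=n-n_1$. Redefine
\[
\kappa=\max\Bigl(\frac{s+d/\lambda^2}{n_1},\frac{ks}n\Bigr)\le n^{-c},\qquad\Gamma=\kappa^{-1/100}.
\]
Let $X_1,Z_1,G_1$ be the first $n_1$ rows of $X,Z,G$. Let the columns of $V\in\R^{n_1\times s}$ be the top $s$ orthonormal eigenvectors of $X_1X_1^\top$, and define the linear map
\[
\phi(x)=\frac{V^\top X_1x}{\lambda\sqrt{n_1}}\in\R^s .
\]
For $i>n_1$, clip $\phi(x_i)$ at $\Gamma\sqrt s$. Let $\bar\phi_m$ be $k/n_0$ times the sum of the clipped vectors in class $m$, with independent Gaussian noise of standard deviation $\Gamma^4k\sqrt s/n$ added to each entry. Classify by $\argmax_m\ip{\bar\phi_m}{\phi(x)}$.

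Changing an example $i>n_1$ changes the matrix of scaled class sums by at most $2\Gamma k\sqrt s/n_0$. By Fact~\ref{fact:dp}, the learner is $(1/\Gamma,e^{-\Gamma})$-private in each of these examples.

For accuracy, write $X_1X_1^\top=\lambda Z_1Z_1^\top+(d-s)I+E$. By Fact~\ref{fact:sv}, with high probability,
\[
\|E\|\le C\sqrt{n_1d},\qquad \|G_1\|\le3\sqrt d,\qquad \|Z_1^\top Z_1/n_1-I\|\le C\sqrt{s/n_1}.
\]
Condition on the first $n_1$ examples and assume these bounds. By Weyl's inequality, all eigenvalues of $\lambda Z_1Z_1^\top+E$ after the top $s$ have absolute value at most $\|E\|$. Hence $\lambda\|(I-VV^\top)Z_1\|^2\le2\|E\|$, and the matrix $O=V^\top Z_1/\sqrt{n_1}$ satisfies $\|O^\top O-I\|\le C\sqrt\kappa$. Moreover,
\[
\phi(x)=Oz+\frac{V^\top G_1g}{\lambda\sqrt{n_1}},
\]
where the second term is a centered Gaussian, independent of $z$, with covariance at most $C\kappa I_s$.

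It follows that, with high probability, nothing is clipped. Lemma~\ref{lem:class} for the first term and Fact~\ref{fact:sum} for the second give
\[
\|\bar\phi_m-O\mu_m\|\prec\sqrt{ks/n}+\Gamma^4ks/n\prec\sqrt\kappa .
\]
Write the score as $\ip{\bar\phi_m}{\phi(x)}=\ip{w_m}{x}/\sqrt\lambda$. Then $w_m^F=O^\top\bar\phi_m$ and $\CN(w_m)\le C\sqrt\kappa\,\|\bar\phi_m\|$. Thus $\|w_m^F-\mu_m\|+\CN(w_m)\prec\sqrt\kappa$, and Lemma~\ref{lem:acc} applies. \qed

\end{document}
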